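# Transfer of tail information through short windows of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of a $d$-dimensional covariate $X$, and $m$, $\sigma$ and the law of $\varepsilon$ are unknown. A subject with covariate $x$ is observed only from age $a(x)$ to age $a(x)+w$, so that for small $w$ censoring is heavy everywhere. Suppose that $m$ and $\sigma$ are continuously differentiable, that the error hazard is positive and continuous, and that the standardized entry age is continuous and nowhere locally constant. Then the observed fragments determine the conditional hazard on the whole range that they jointly cover if and only if there is no open set of covariate values whose fragments are generalized Pareto.

We next determine the cost of joining the fragments. Let $a$, $m$ and $\sigma$ have Hölder smoothness $\alpha$, let the reciprocal error hazard be strongly convex with smoothness $\max(3,\alpha+1)$, and let the design and dropout be regular. Away from the ends of the covered range, the minimax uniform risk for the conditional density and hazard has exact order
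$$\min\Big\{1,\ (nw^5)^{-1/2}+\Big(\frac{\log n}{nw^3}\Big)^{\alpha/(2\alpha+d)}\Big\}.$$
If $nw^5$ tends to infinity slowly enough and a design density is continuous, an explicit estimator converges weakly as a process in covariate and age jointly, and its limit matches the local asymptotic minimax bound.

KEY WORDS: Delayed entry; Hazard rate; Identification; Location-scale model; Minimax rate; Weak convergence.

## 1 Introduction

Suppose that a lifetime $Y$, possibly transformed, depends on a covariate $X$ through $Y=m(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of $X$. If $\lambda_e$ is the hazard of $\varepsilon$, the conditional hazard of $Y$ is
$$\lambda(y|x)=\frac1{\sigma(x)}\,\lambda_e\Big(\frac{y-m(x)}{\sigma(x)}\Big).\tag{1.1}$$
Van Keilegom and Veraverbeke (2000), building on Van Keilegom and Akritas (1999), drew two benefits from (1.1). The right tail at a heavily censored covariate value can be borrowed from other covariate values, and the density and hazard can be estimated at the rate of a regression on $X$ alone. Their method needs a common range of quantiles to be observable at every $x$, in order to estimate $m$ and $\sigma$. It also needs a region of light censoring from which to borrow the tail.

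We ask what remains when neither is available. A subject with covariate $x$ enters observation at age $a(x)$ and is followed for at most $w$ time units. This occurs when a population is watched for a few years and the date of birth is among the covariates. Each birth cohort then shows one short piece of its hazard curve, and none of its quantiles can be estimated directly. We obtain three kinds of results.

The first concerns identification. Under mild regularity, the pieces can be joined in only one way, however short they are, unless the reciprocal hazard is affine on the windows of an open set of covariate values. In that case the extrapolated hazard is not identified.

The second, and main, result is the minimax rate as a function of both $n$ and $w$. It assumes smoothness and a strongly convex reciprocal error hazard, which holds on bounded intervals for normal, logistic and extreme value errors. The rate has a term $(nw^5)^{-1/2}$ for learning the common shape, and a $d$-dimensional regression term, with effective sample size $nw^3$, for placing each fragment on that shape. For fixed $w$, both benefits of (1.1) therefore survive without any lightly censored region. For shrinking $w$, uniformly consistent extrapolation is possible exactly when $nw^5\to\infty$.

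The third concerns windows so short that $nw^5$ grows slowly. Under a continuity condition on the design, we find the limit process of an explicit estimator and show that it cannot be improved. The convergence is global, whereas the hazard process of Van Keilegom and Veraverbeke (2000) converges only in shrinking neighborhoods of a point.

The closest earlier work treats one-sided or fixed observation ranges. Lewbel and Linton (2002) identified homoscedastic censored and truncated regressions by regressing one observable functional on another and integrating. We borrow that idea. Chen, Dahl and Khan (2005) treated the location-scale model under fixed censoring. Chen (2010) and Chen, Lu, Zhou and Zhou (2018) treated truncated regression, the latter with an unknown scale function, and our identification theorem is close to their results in spirit. Linton, Mammen, Nielsen and Van Keilegom (2011) allowed general filtering and exploited a common error shape in a multiplicative model, starting from a preliminary estimator of the conditional mean or median. Dawson and Müller (2018) joined short longitudinal trajectories through an autonomous differential equation. Describing a curve by a relation between its differential invariants goes back to Cartan; see Calabi et al. (1998). To our knowledge, neither the dependence of the risk on the length of follow-up nor the efficiency bound for short windows has been obtained for model (1.1).

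Section 2 introduces the estimators and lists the assumptions. The theorems are stated in Section 3 and proved in Section 4, with the help of five propositions collected in the Appendix.

## 2 Definitions and assumptions

The sample consists of $n$ independent subjects who are alive at entry. The covariate lies in $[0,1]^d$, and the function $a$ is known. Given $X=x$, the residual lifetime $U=Y-a(x)$ has hazard $\lambda_x(u)=\lambda(a(x)+u|x)$. It is conditionally independent of a dropout time $U'$, with $\bar G(u|x)=P(U'\ge u|x)$. We observe $(X,Z,\Delta)$, where
$$Z=\min(U,U',w),\qquad \Delta=I\{U\le \min(U',w)\}.$$
Put $\pi(u|x)=P(Z\ge u|x)$ for $0\le u\le w$. The density of interest is that of $Y$ given survival to entry,
$$f(y|x)=\lambda(y|x)\exp\Big\{-\int_{a(x)}^y\lambda(s|x)\,ds\Big\},\qquad y\ge a(x).\tag{2.1}$$
Each hazard estimator below yields a density estimator through (2.1). We write
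$$R=1/\lambda_e,\qquad t_{xy}=\frac{y-m(x)}{\sigma(x)},\qquad T(x)=\frac{a(x)-m(x)}{\sigma(x)}.$$
Only the values of $\lambda_e$ on a bounded interval matter, and in constructions we specify it only there.

Our estimators rest on a differential equation. Suppose that $R''>0$, and define $r_0$, $\gamma_0$ and $\kappa_0$ by
$$r_0(x)=\sigma(x)R(T(x)),\qquad \gamma_0(x)=R'(T(x)),\qquad \kappa_0(R'(t))=R(t)R''(t).\tag{2.2}$$
For every $x$, the function $\Phi=1/\lambda_x$ solves the same equation $\Phi\Phi''=\kappa_0(\Phi')$. The covariate enters only through the initial value $r_0(x)$ and the initial slope $\gamma_0(x)$.

The equation can be solved explicitly. For a measurable $\kappa$ bounded away from zero and infinity, let
$$\rho_\kappa(\gamma,g)=\exp\int_\gamma^g\frac{z\,dz}{\kappa(z)},\qquad \tau_\kappa(\gamma,g)=\int_\gamma^g\frac{\rho_\kappa(\gamma,z)}{\kappa(z)}\,dz .$$
Since $\rho_\kappa(\gamma,\cdot)$ is bounded away from zero, $\tau_\kappa(\gamma,\cdot)$ is an increasing bijection of the line. Define
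$$\Phi(u;r,\gamma,\kappa)=r\rho_\kappa(\gamma,g),\qquad\text{where } g \text{ solves } r\tau_\kappa(\gamma,g)=u .$$
Then $\Phi'=g$, and $\Phi\Phi''=\kappa(\Phi')$ almost everywhere. The substitution $z=R'(v)$ gives
$$\rho_{\kappa_0}(R'(s),R'(t))=\frac{R(t)}{R(s)},\qquad \tau_{\kappa_0}(R'(s),R'(t))=\frac{t-s}{R(s)},\tag{2.3}$$
so that $1/\lambda_x(u)=\Phi(u;r_0(x),\gamma_0(x),\kappa_0)$.

Fix $\alpha>0$, $L>1$ and $0<\eta<1/2$, and put
$$N=nw^5,\qquad h=\Big(\frac{\log n}{nw^3}\Big)^{1/(2\alpha+d)},\qquad \delta=h^\alpha,\qquad \mathcal R=\Big[\frac1{2L^2},\,2L^2\Big].$$
The estimator uses a small constant $w_0$ and a large constant $A$, both depending on $(\alpha,d,L,\eta)$. If $w>w_0$, we censor at $w_0$ and replace $w$ by $w_0$. Take four disjoint subsamples $\mathcal S_1,\dots,\mathcal S_4$ of size $\lfloor n/4\rfloor$. Within a subsample, $W_i(x)$ denotes the weights of the least squares fit by polynomials of degree less than $\alpha$, computed separately on each cube of a grid with mesh $1/\lceil1/h\rceil$. Undefined quantities are given the value one.

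*Step 1: the probability of being at risk.* Let
$$\hat\pi(u|x)=\max\Big\{\tfrac12,\sum_{i\in\mathcal S_1}W_i(x)I(Z_i\ge u)\Big\}.$$
For a function $k$ on $[0,w]$ and $i\notin\mathcal S_1$, put $\xi_i[k]=\Delta_ik(Z_i)/\hat\pi(Z_i|X_i)$.

*Step 2: the initial conditions.* Smoothing in time with a fixed bandwidth would destroy the form (1.1), so we let the hazard determine its own bandwidth. Take a smooth probability density $\varphi$ with compact support in $(0,1)$, put $\nu=w/(2L^2)$, and define
$$k(u;s,r)=\frac1\nu\,\varphi\Big(\frac{u-s}{\nu r}\Big),\qquad V_x(s,r)=\int k(u;s,r)\lambda_x(u)\,du .$$
Write $k_{jl}(u,r)$ and $V_{jl}(x,r)$ for the derivatives $\partial_s^j\partial_r^l$ at $s=0$. For $j+l\le1$ and $r\in\mathcal R$, let
$$\hat V_{jl}(x,r)=\sum_{i\in\mathcal S_2}W_i(x)\,\xi_i[k_{jl}(\cdot,r)].$$
Let $\hat r(x)$ be the smallest minimizer of $|\hat V_{00}(x,r)-1|$ over $\mathcal R$, and let $\hat\gamma(x)=-(\hat V_{10}/\hat V_{01})(x,\hat r(x))$.

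*Step 3: the equation.* For $i\in\mathcal S_3$ put
$$Q_i=-\frac{\hat r}{\hat V_{01}}\ \xi_i\big[k_{20}+2\hat\gamma k_{11}+\hat\gamma^2k_{02}\big],$$
with everything evaluated at $x=X_i$ and $r=\hat r(X_i)$. Divide the line into bins of length $\ell=A\delta$, and group these into blocks of $\lceil N^{-1/3}/\ell\rceil$ consecutive bins. For each bin, average the $Q_i$ whose $\hat\gamma(X_i)$ lies in it, with weights $\hat r(X_i)^{-5}$. On each block, let $\hat\kappa$ be the unweighted mean of the bin averages, truncated to $\mathcal R$. Set
$$\tilde\lambda(y|x)=1/\Phi\big(y-a(x);\hat r(x),\hat\gamma(x),\hat\kappa\big).\tag{2.4}$$

*Step 4: detail finer than a window.* If $w\le A\delta$, let $\hat\lambda=\tilde\lambda$. Otherwise put
$$\hat\sigma=\hat r/\rho_{\hat\kappa}(0,\hat\gamma),\qquad \hat T=\tau_{\hat\kappa}(0,\hat\gamma),\qquad \hat e_i=\hat T(X_i)+Z_i/\hat\sigma(X_i).$$
Let $M(z)$ count the $i\in\mathcal S_4$ whose standardized window $(\hat T(X_i),\hat T(X_i)+w/\hat\sigma(X_i)]$ contains $z$. Let $K$ be a Lipschitz kernel supported in $[-1,1]$, with integral one and vanishing moments of all positive integer orders below $\alpha$. Define
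$$\hat\lambda_e(z)=\frac1h\sum_{i\in\mathcal S_4}K\Big(\frac{\hat e_i-z}h\Big)\frac{\Delta_i}{\hat\pi(Z_i|X_i)M(\hat e_i)},\qquad 
\hat\lambda(y|x)=\frac1{\hat\sigma(x)}\hat\lambda_e\Big(\hat T(x)+\frac{y-a(x)}{\hat\sigma(x)}\Big).$$
This pooling of residuals is the device of Van Keilegom and Veraverbeke (2000). In both cases $\hat\lambda$ is finally truncated to $\mathcal R$.

For very short windows we also use a variant $\check\lambda$. Carry out Steps 1 and 2 on $\lfloor n/\log n\rfloor$ subjects, as if they were the whole sample, and let $\mathcal S_3$ contain all the others. In Step 3 take $\ell=N^{-1/4}(w+\delta\sqrt{\log n})^{1/2}$, and replace $Q_i$ by
$$\check Q_i=2\hat\gamma(X_i)^2-\hat r(X_i)^3\,\xi_i[\check k],\qquad \check k(u)=\frac{60}{w^3}P_2\Big(\frac uw\Big),\qquad P_2(v)=6v^2-6v+1 .$$
Then $\check\lambda$ is given by (2.4).

Let $\|\cdot\|_\alpha$ denote the Hölder norm. It bounds all derivatives of order less than $\alpha$, and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of the highest order. Our assumptions are as follows.

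**(A1)** The density of $X$ lies between $1/L$ and $L$. Moreover $\|a\|_\alpha,\|m\|_\alpha,\|\sigma\|_\alpha\le L$ and $\sigma\ge1/L$.

**(A2)** On $\mathcal T=[\min T-1,\max T+1]$ we have $R\ge1/L$, $R''\ge1/L$ and $\|R\|_\beta\le L$, where $\beta=\max(3,\alpha+1)$.

**(A3)** $P(T(X)\in I)\ge|I|/L$ for every interval $I\subset[0,1]$.

**(A4)** $\bar G(0|x)=1$, and $\bar G$ is twice continuously differentiable in $u\in[0,1]$, with $\|\partial_u^j\bar G(u|\cdot)\|_\alpha\le L$ for $j=1,2$.

Condition (A3) replaces the region of light censoring. It asks only that the windows jointly cover the range of interest. The interval $[0,1]$ is a normalization, since $\varepsilon$ may be replaced by an increasing affine function of itself. We estimate on
$$\Omega=\{(x,y):\ \eta\le T(x)\le t_{xy}\le1-\eta\},$$
a set that does not shrink with $w$. The class of models satisfying (1.1) and (A1)–(A4), for the given $a$, is denoted by $\mathcal P$.

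## 3 Main results

When the covariate density and $\bar G$ are positive, the law of the data determines $\lambda_x(u)$ for $0<u<w$. Let $J_x=(T(x),T(x)+w/\sigma(x))$ be the standardized window at $x$, and let $J=\bigcup_xJ_x$. Call $x$ *flat* if $1/\lambda_x$ is affine on $(0,w)$, that is, if the fragment at $x$ belongs to a generalized Pareto law. The first theorem does not use (A1)–(A4).

**Theorem 3.1** *Consider all triples $(m,\sigma,\lambda_e)$ with $m$ and $\sigma>0$ continuously differentiable, and $\lambda_e$ positive and continuous. Let $a$ be continuous and $w>0$, and suppose that the true $T$ is not constant on any ball. The following are equivalent.*

*(i) Every triple that gives the true hazard on all windows gives the true $\lambda(y|x)$ whenever $t_{xy}\in J$.*

*(ii) No ball consists entirely of flat points.*

The hazard is never identified when $t_{xy}$ lies outside the closure of $J$, because $\lambda_e$ can be altered there. We now come to the cost of the extrapolation.

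**Theorem 3.2** *Let $\|a\|_\alpha<\infty$, and let $L$ be sufficiently large in terms of $(a,\alpha,d,\eta)$. There are constants $c,C>0$ such that, for all $n\ge2$ and $0<w\le1$,*
$$c\min(1,N^{-1/2}+\delta)\ \le\ \inf_{\bar\lambda}\sup_{\mathcal P}E\sup_\Omega|\bar\lambda-\lambda|\ \le\ C\min(1,N^{-1/2}+\delta),$$
*where the infimum is over all estimators. The upper bound is attained by $\hat\lambda$. The same statements hold for the density $f$.*

Since $nw^3=n^{2/5}N^{3/5}$, we have $\delta\to0$ whenever $N\to\infty$. Hence the minimax risk tends to zero if and only if $nw^5\to\infty$. For fixed $w$, $\alpha=2$ and $d=1$, it has order $(\log n/n)^{2/5}$. This is the uniform counterpart of the rate in Van Keilegom and Veraverbeke (2000).

The powers of $w$ have a simple meaning. From $n$ subjects, the level, slope and curvature of a hazard in a window are estimated with errors $(nw)^{-1/2}$, $(nw^3)^{-1/2}$ and $(nw^5)^{-1/2}$. The unknown $m(x)$ and $\sigma(x)$ absorb the first two, so the shape must be learned from the third.

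To describe the limit process, define
$$\Psi(t,v)=\frac{R(v)R'(t)-R'(v)R(t)+(t-v)R'(v)R'(t)}{R(t)R(v)^2R''(v)},$$
and let $\iota$ be the density on $[0,1]$, when it exists, of the measure
$$\iota(v)\,dv=\frac1{720}\,E\big[\lambda(a(X)|X)^5;\ T(X)\in dv\big].$$
By (A1)–(A3), a continuous version of $\iota$ is bounded away from zero.

**Theorem 3.3** *Fix a model in $\mathcal P$ for which $\iota$ exists and is continuous. Let $w=w_n$ satisfy*
$$N\to\infty,\qquad N(w^2+\delta^2\log n)\to0.\tag{3.1}$$
*Then $\sqrt{nw^5}\,(\check\lambda-\lambda)$ converges weakly in $\ell^\infty(\Omega)$ to*
$$\mathbb Z(x,y)=\lambda(y|x)\int_{T(x)}^{t_{xy}}\frac{\Psi(t_{xy},v)}{\sqrt{\iota(v)}}\,dB(v),$$
*where $B$ is a standard Brownian motion. The corresponding density process converges weakly to*
$$f(y|x)\Big\{\frac{\mathbb Z(x,y)}{\lambda(y|x)}-\int_{a(x)}^y\mathbb Z(x,s)\,ds\Big\}.$$

For $\alpha=2$ and $d=1$, condition (3.1) says that $nw^5\to\infty$ and $nw^7\to0$. The last theorem shows that the limit, including the constant $720$, is optimal.

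**Theorem 3.4** *Under the conditions of Theorem 3.3, there are models of the form (1.1), with hazards $\lambda_{n,\chi}$ indexed by $\chi$ in a linear space, with the following properties. For each $\chi$ and all large $n$, they satisfy (A1), (A2) and (A4) with a larger $L$, and $\sup_\Omega|\lambda_{n,\chi}-\lambda|=O(N^{-1/2})$. For every finite $F\subset\Omega$, every continuous loss $\mathcal L\ge0$ on $\mathbb R^F$ with convex symmetric sublevel sets, and all estimators $\bar\lambda_n$,*
$$\sup_{\mathcal H\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{\chi\in\mathcal H}\ E_{n,\chi}\,\mathcal L\big(\sqrt N(\bar\lambda_n-\lambda_{n,\chi})|_F\big)\ \ge\ E\,\mathcal L(\mathbb Z|_F).$$

Theorems 3.2–3.4 use (1.1) only for $y\ge a(x)$. They therefore also apply to ordinary right censored data whose early hazard is arbitrary: one retains the subjects still at risk at a landmark $a(X)$ and conditions on their number. As in any transfer of tail information, the validity of (1.1) beyond the windows is an assumption. We do not treat adaptation to unknown $\alpha$ and $L$, or rates when (A2) fails.

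## 4 Proofs

From now on $c$ and $C$ denote positive constants that do not depend on $n$ or $w$. In the upper bound of Theorem 3.2 they are also uniform over $\mathcal P$.

**Proof of Theorem 3.1.** Assume (ii), and let $(m^\dagger,\sigma^\dagger,\lambda_e^\dagger)$ give the true hazard on all windows. Write $(y-m^\dagger(x))/\sigma^\dagger(x)=p(x)+q(x)t_{xy}$. The functions $p$ and $q>0$ are continuously differentiable, and
$$q(x)\lambda_e^\dagger(p(x)+q(x)t)=\lambda_e(t),\qquad t\in J_x.\tag{4.1}$$
Fix $x_0$ and $s,t\in J_{x_0}$. For $x$ near $x_0$ we still have $s,t\in J_x$, so the integral of $\lambda_e^\dagger$ from $p(x)+q(x)s$ to $p(x)+q(x)t$ does not depend on $x$. Let a dot denote a partial derivative at $x_0$. Differentiating the integral and using (4.1), we find that $(\dot p+\dot qt)\lambda_e(t)$ is constant on $J_{x_0}$.

If the constant is nonzero, then $x_0$ is flat. If it is zero, then $\dot p=\dot q=0$. By (ii), the gradients of $p$ and $q$ vanish on a dense set, so $p$ and $q$ are constant. Then (4.1) holds for all $t\in J$ and all $x$, which is (i).

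Conversely, let a ball $\mathcal B$ consist of flat points. Shrink it so that its standardized windows have a common subinterval. Then $R(t)=c_0+c_1t$ on their union $J_{\mathcal B}$. Since $T$ is not constant on $\mathcal B$, there is a smaller ball $\mathcal B'$ with $\inf_{\mathcal B'}T>\inf J_{\mathcal B}$.

Let $H_s$ be the flow of $dt/ds=-(c_0+c_1t)$. Each $H_s$ is an increasing affine map, and
$$c_0+c_1H_s(t)=H_s'\,(c_0+c_1t).$$
For small $s\ge0$ and $x\in\mathcal B'$, it maps $J_x$ into $J_{\mathcal B}$. Take a small smooth function $s(x)\ge0$ supported in $\mathcal B'$, and define $m^\dagger,\sigma^\dagger$ by $(y-m^\dagger(x))/\sigma^\dagger(x)=H_{s(x)}(t_{xy})$. Together with any $\lambda_e^\dagger$ that equals $\lambda_e$ on $J$, these functions give the true hazard on all windows.

If (i) held, we would have $H_s'\lambda_e^\dagger(H_s(t))=\lambda_e(t)$ on $J$, for all small $s\ge 0$ and all such $\lambda_e^\dagger$. Take $\lambda_e^\dagger=\lambda_e$, integrate in $t$, and differentiate at $s=0$. This shows that $(c_0+c_1t)\lambda_e(t)$ is constant on $J$, and hence equal to one. So $c_0+c_1t>0$ at $t=\inf J$, and $H_s$ moves some points of $J$ outside its closure. There $\lambda_e^\dagger$ is arbitrary, which is a contradiction. ∎

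**Proof of Theorem 3.2.** On $\Omega$ we have $\lambda=f/(1-\int_{a(x)}^yf)$, and the denominator is at least $e^{-L}$. With the denominator truncated at that value, this formula turns a density estimator into a hazard estimator, multiplying the uniform error by at most $C$. Formula (2.1) does the reverse. It therefore suffices to treat the hazard.

*Upper bound.* The loss of $\hat\lambda$ is bounded. We may thus assume that $w\le w_0$ and that $N$ exceeds a large constant, so that $h$ and $\delta$ are small. We may also discard events of probability $O(N^{-1/2}+\delta)$, and in particular those of probability $O(1/n)$.

We use the notation of the Appendix with $*=w$. For $A$ large, Proposition A.2 verifies the conditions of Proposition A.4. Outside discarded events,
$$\sup|\hat r-r_w|+\sup|\hat\gamma-\gamma_w|\le C\delta,\qquad E\mathcal E\le C(\delta+N^{-1/2}).\tag{4.2}$$
Put $e=\delta+\mathcal E$. By Markov's inequality we may assume that $e$ is below any fixed small constant. If $w\le A\delta$, Propositions A.1 and A.3 give $\sup_\Omega|\hat\lambda-\lambda|\le C(e+w)$, which suffices.

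Let $w>A\delta$, and condition on the first three subsamples. The function $\vartheta(t)=\tau_{\hat\kappa}(0,R_w'(t))$ has slope between $c$ and $C$. For all $x$ we have $\hat T=\vartheta(T)+O(\delta)$ and $c\le\hat\sigma\le C$. For any $\kappa$,
$$\rho_\kappa(0,g)=\rho_\kappa(0,g_1)\rho_\kappa(g_1,g),\qquad \tau_\kappa(0,g)=\tau_\kappa(0,g_1)+\rho_\kappa(0,g_1)\tau_\kappa(g_1,g).$$
Apply these identities with $g_1=R_w'(1/2)$, together with Proposition A.3(i) and (2.3) for $R_w$. We obtain numbers $p$ and $q$, with $|p|\le C$ and $c\le q\le C$, such that
$$\vartheta(t)=p+qt+O(e),\qquad \hat\sigma(x)=\sigma(x)/q+O(e)\tag{4.3}$$
whenever $t$ and $T(x)$ lie in $[\eta/2,1-\eta/2]$.

Let $\mathcal Z=p+q[3\eta/4,1-3\eta/4]$ and $\lambda^\circ(z)=q^{-1}\lambda_e((z-p)/q)$. Suppose that the estimated window of a subject with covariate $x$ contains $z\in\mathcal Z$. Then $|\vartheta(T(x))-z|\le C(w+\delta)$. By monotonicity of $\vartheta$, it follows that $T(x)\in[\eta/2,1-\eta/2]$. By (4.3), the hazard of this subject on the estimated scale is
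$$\hat\sigma(x)\lambda_x\big(\hat\sigma(x)(z-\hat T(x))\big)=\lambda^\circ(z)+O(e).\tag{4.4}$$

All estimated windows have length at least $2c_1w$ for some constant $c_1>0$. Cover the $2c_1w$-neighborhood of $\mathcal Z$ by consecutive intervals of length $c_1w$. Since $\hat T=\vartheta(T)+O(\delta)$ and $\delta<w/A$, condition (A3) shows that each interval contains $\hat T(X)$ with probability at least $cw$, provided $A$ is large. As $nw\ge n^{4/5}$, Chernoff's inequality gives $\inf_{\mathcal Z}M\ge cnw$ with probability $1-O(1/n)$.

Now condition also on the covariates in $\mathcal S_4$, and let $[z-h,z+h]\subset\mathcal Z$. By (4.4) and (A.2),
$$E\hat\lambda_e(z)=\int K(v)\lambda^\circ(z+hv)\,dv+O(e)=\lambda^\circ(z)+O(e).$$
The summands of $\hat\lambda_e(z)$ are independent and bounded by $C/(nwh)$. Their total variance is at most
$$Ch^{-1}\int \frac{K(v)^2}{M(z+hv)}\,dv\le \frac C{nwh}.$$
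Moreover $\log n/(nwh)\le\log n/(nw^3h^d)=\delta^2$, and $\hat\lambda_e$ is Lipschitz with a constant polynomial in $n$. Bernstein's inequality on a polynomial grid gives $\hat\lambda_e(z)=\lambda^\circ(z)+O(e)$ uniformly, with probability $1-O(1/n)$.

For $(x,y)\in\Omega$, the estimator evaluates $\hat\lambda_e$ at $p+qt_{xy}+O(e)$, which is such a point $z$. Hence $\hat\lambda(y|x)=\lambda(y|x)+O(e)$, and (4.2) gives the upper bound.

*Lower bound.* We use Theorems 2.2 and 2.5 of Tsybakov (2009) in the following form. Suppose that the targets under laws $P_0,\dots,P_M$ are pairwise at distance at least $s$. Suppose also that the Kullback divergences $\mathrm{KL}(P_j,P_0)$ are at most $1$ if $M=1$, or at most $(\log M)/10$ if $M\ge2$. Then the minimax risk is at least $cs$.

For two of our models with the same design and dropout, and with hazards $\lambda^{(1)}$ and $\lambda^{(0)}$, the divergence between the samples is
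$$nE\int_0^w\pi^{(1)}\Big(\lambda^{(1)}_X\log\frac{\lambda^{(1)}_X}{\lambda^{(0)}_X}-\lambda^{(1)}_X+\lambda^{(0)}_X\Big)du\ \le\ CnE\int_0^w\Big(\frac{\lambda^{(1)}_X}{\lambda^{(0)}_X}-1\Big)^2du.\tag{4.5}$$

Fix $\eta<s_1<t_1<1-\eta$. The base model has uniform $X$, no dropout, $\lambda_e(t)=e^t$, $\sigma=1$ and $m=a-T_0$. Here $T_0$ is a smooth function of the first coordinate $x_1$. It takes all values in $[-1,2]$ on $\{x_1\le1/2\}$, and equals $s_1$ on $\{x_1\ge3/4\}$. Note that (A3) holds, for large $L$, whenever $T$ restricted to $\{x_1\le1/2\}$ is a Lipschitz function of $x_1$ whose range contains $[0,1]$.

We measure the loss at the points $(x,a(x)+t_1-s_1)$ with $x_1\ge3/4$. They belong to $\Omega$ under all the small perturbations below.

For the first term, note that $\Psi(t_1,v)\sim(t_1-v)/R(t_1)^2$ as $v\uparrow t_1$. So there is a smooth $\chi$ with compact support in $R'((s_1,t_1))$ such that
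$$\int_{s_1}^{t_1}\Psi(t_1,v)\chi(R'(v))\,dv\ne0.$$
Take the model of Proposition A.5 with $\theta=c_2\min(1,N^{-1/2})$, where $c_2$ is small. Its $T_\theta$ is a uniformly Lipschitz function of $x_1$ close to $T_0$, so the model lies in $\mathcal P$. By (4.5) and (A.4), its divergence from the base is at most $Cn\theta^2w^5\le1$. At $x_1\ge3/4$ the initial conditions are unchanged, because $\chi(\gamma_0(x))=0$. Proposition A.3(ii), with $D=\theta\chi+O(\theta^2)$, shows that the target moves by at least $c\theta$. This gives the bound $c\min(1,N^{-1/2})$.

For the second term we may assume that $N$ is large, since otherwise the first bound suffices. Then $h^{-d}\ge n^c$. Place $M\asymp h^{-d}$ disjoint smooth bumps $\psi_j$, of height one and width $h$, in $\{x_1>3/4\}$. Keep $\lambda_e$, and put
$$1/\sigma_j=1+c_3\delta\psi_j,\qquad T_j=T_0+\log\sigma_j,\qquad m_j=a-\sigma_jT_j .$$
These models lie in $\mathcal P$, because $\delta=h^\alpha$. Their hazards equal the base hazard multiplied by $\exp\{c_3\delta\psi_j(x)u\}$. Their targets are therefore pairwise at distance at least $cc_3\delta$. By (4.5), their divergences from the base are at most $Cc_3^2nh^d\delta^2w^3=Cc_3^2\log n$. For small $c_3$ this is below $(\log M)/10$, which gives the bound $c\delta$. ∎

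**Proof of Theorem 3.3.** Put $e_n=w+\delta\sqrt{\log n}$. By (3.1), $e_n=o(\ell)$ and $\ell=o(N^{-1/2})$. Propositions A.1 and A.2, applied to the pilot sample, give $\hat r=r_0+O(e_n)$ and $\hat\gamma=\gamma_0+O(e_n)$ uniformly, with probability tending to one. We condition on such a pilot sample.

Two integrations by parts give
$$\int_0^w\check k\,\psi\,du=\int_0^1\psi''(wv)\,30v^2(1-v)^2\,dv .$$
Also $\int_0^1P_2^2=1/5$, so $\int_0^w\check k^2=720w^{-5}$. Finally, $\kappa_0(\gamma_0)=2\gamma_0^2-r_0^3\lambda_x''(0)$. Hence (A.2) and (A.3) yield, uniformly in $X_i$,
$$E(\check Q_i|X_i)=\kappa_0(\gamma_0(X_i))+O(e_n),\qquad w^5\,\mathrm{Var}(\check Q_i|X_i)=720\,r_0(X_i)^5+o(1).$$
We may thus apply Propositions A.3 and A.4 with $*=0$. The function $\Psi(t,\cdot)/R''$ is uniformly Lipschitz, so integration by parts lets us replace $D$ by $\zeta$. Uniformly on $\Omega$,
$$\frac{\check\lambda(y|x)}{\lambda(y|x)}-1=-\int_{T(x)}^{t_{xy}}\Psi(t_{xy},v)\,\zeta(R'(v))\,dv+o_P(N^{-1/2}).\tag{4.6}$$

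Consider a bin containing $R'(v)$, in a block that meets $\Gamma$. Since $\hat\gamma-\gamma_0=o(\ell)$ and $\iota$ is continuous, Bernstein's inequality shows that the sum of its weights is
$$720\,n\ell\,\frac{\iota(v)}{R''(v)}\,(1+o_P(1)),$$
uniformly over these bins. Given the covariates, its average therefore has variance $R''(v)\{N\ell\iota(v)\}^{-1}(1+o_P(1))$.

Let $B_n(g)=\sqrt N\int^g\zeta$, integrated from the start of the first block that meets $\Gamma$. At the ends of the blocks, $B_n$ is a partial sum of conditionally independent centered terms, one for each subject. Between them it is linear. Each term is at most $C\sqrt N/(nw^3)=C(nw)^{-1/2}\to0$ in absolute value, and the block length tends to zero.

Partial sums of a triangular array satisfying Lindeberg's condition converge, on the time scale of their variances, to Brownian motion (Prokhorov, 1956). Hence $B_n\circ R'$ converges weakly in $C[\eta/2,1-\eta/2]$ to $\int_{\eta/2}^{\,\cdot}R''\iota^{-1/2}\,dB$.

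Multiplied by $\sqrt N$, the integral in (4.6) equals $\int(\Psi/R'')\,d(B_n\circ R')$. By integration by parts, this is a continuous linear map of $B_n\circ R'$ into $\ell^\infty(\Omega)$. The first claim follows, since $-B$ is also a Brownian motion. The second follows by expanding (2.1). ∎

**Proof of Theorem 3.4.** Let $\chi$ range over the smooth functions with compact support in $R'((0,1))$. Take the models of Proposition A.5 with $\theta=N^{-1/2}$. Let $b(u|x)$ be the relative change of the hazard on the window. By (A.4), $|b|\le C(nw)^{-1/2}$. The log likelihood ratio is
$$\sum_i\Big\{\Delta_ib(Z_i|X_i)-\int_0^{Z_i}b(u|X_i)\lambda_{X_i}(u)\,du\Big\}-\frac{1+o(1)}2\sum_i\Delta_ib(Z_i|X_i)^2 .$$
The terms of the first sum are independent, centered and uniformly small. Its variance, which is also the mean of the second sum, is
$$nE\int_0^wb^2\lambda_X\pi\,du\ \longrightarrow\ E\,\frac{\chi(\gamma_0(X))^2}{144\cdot5\,r_0(X)^5}=\int_0^1\chi(R'(v))^2\iota(v)\,dv .$$
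The variance of the second sum tends to zero, and the leading term of $b$ is linear in $\chi$. So the experiments are locally asymptotically normal, with the inner product of $L^2(\iota)$ applied to $\chi\circ R'$.

The initial conditions change by $O(\theta w)=o(\theta)$. Hence Proposition A.3(ii) gives, uniformly on $\Omega$,
$$\sqrt N(\lambda_{n,\chi}-\lambda)(y|x)\to-\lambda(y|x)\int_{T(x)}^{t_{xy}}\Psi(t_{xy},v)\chi(R'(v))\,dv .$$
The functions $\chi\circ R'$ are dense in $L^2(\iota)$. In that space, the last functional is represented by
$$v\mapsto-\lambda(y|x)\Psi(t_{xy},v)\,I\{T(x)\le v\le t_{xy}\}/\iota(v).$$
The Gram matrix of these representers, for $(x,y)\in F$, is the covariance matrix of $\mathbb Z|_F$. In locally asymptotically normal experiments, the local minimax risk for such a loss is at least its expectation under the centered normal law with this Gram matrix as covariance (van der Vaart and Wellner, 1996, Theorem 3.11.5). This is the claim. ∎

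## Appendix

Conditions (A1)–(A4) are assumed throughout. "Small" means smaller than a suitable constant. The first proposition shows that the smoothing of Step 2 preserves the location-scale structure exactly.

**Proposition A.1** *For small $w$ there is a function $R_w$ on $[\min T-\frac12,\max T+\frac12]$ such that $R_w''$ is $C$-Lipschitz, $|R_w^{(j)}-R^{(j)}|\le Cw$ for $j=0,1,2$, and the following holds. Define $r_w,\gamma_w,\kappa_w$ by (2.2), with $R_w$ in place of $R$. Then, at $(x,r_w(x))$,*
$$V_{00}=1,\qquad \gamma_w=-\frac{V_{10}}{V_{01}},\qquad \kappa_w(\gamma_w)=-\frac{r_w}{V_{01}}\big(V_{20}+2\gamma_wV_{11}+\gamma_w^2V_{02}\big).$$
*For $j+l\le2$, the functions $V_{jl}(x,\cdot)$ are bounded by $C$ and $C$-Lipschitz on $\mathcal R$, and $V_{01}\ge c$.*

**Proof.** For $0\le r\le2L^3$, put
$$V(t,r)=r\int\lambda_e(t+\nu rv)\varphi(v)\,dv.$$
Then $V_x(s,r)=V(T(x)+s/\sigma(x),\,r/\sigma(x))$. Since $\lambda_e''$ is Lipschitz, the partial derivatives of $V$ of order at most two are $C$-Lipschitz. They differ by $O(w)$ from those of $r\lambda_e(t)$. In particular $\partial_rV\ge c$, and $V(t,r)=1$ has a unique root $R_w(t)=R(t)+O(w)$.

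Differentiating $V(t,R_w(t))=1$ twice, and comparing with the derivatives of $R\lambda_e=1$, gives the bounds on $R_w$. Finally,
$$V_x\big(s,\ \sigma(x)R_w(T(x)+s/\sigma(x))\big)=1$$
for $s$ near zero. This identity and its first two derivatives at $s=0$ are the three formulas. ∎

**Proposition A.2** *Let $w$ and $\delta$ be small. With probability at least $1-C/n$, the subsamples $\mathcal S_1$ and $\mathcal S_2$ are such that*
$$\sup|\hat r-r_w|+\sup|\hat\gamma-\gamma_w|\le C\delta$$
*and, conditionally on them,*
$$|E(Q_i|X_i)-\kappa_w(\gamma_w(X_i))|\le C\delta,\qquad E(Q_i^2|X_i)\le Cw^{-5}.$$

**Proof.** All events below have probability at least $1-C/n$. The quantity $\log n/(nh^d)=w^3\delta^2$ is small. By Bernstein's inequality and (A1), the Gram matrix of the rescaled monomials in every cube, divided by $nh^d$, has its eigenvalues in $[c,C]$. Hence the weights reproduce polynomials of degree less than $\alpha$, and satisfy $|W_i(x)|\le C/(nh^d)$ and $\sum_i|W_i(x)|\le C$. In particular,
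$$\Big|\sum_iW_i(x)\psi(X_i)-\psi(x)\Big|\le C\delta\|\psi\|_\alpha .$$

Consider a collection of responses $\xi_i$, of size polynomial in $n$, each bounded by $b_0$ and with conditional variance at most $v_0$. A polynomial on a cube is controlled by its values at a fixed number of points. So Bernstein's inequality gives, simultaneously over the collection,
$$\sup_x\Big|\sum_iW_i(x)\{\xi_i-E(\xi_i|X_i)\}\Big|\le C\big(\sqrt{v_0w^3}\,\delta+b_0w^3\delta^2\big).\tag{A.1}$$

For $\xi_i=I(Z_i\ge u)$ we have $v_0\le Cw$, and the bound is $Cw^2\delta$. To pass from a grid of mesh at most $1/n$ to all $u\in[0,w]$, note that every cube contains at most $C\log n$ subjects with $Z_i$ in any one grid interval $[u_j,u_{j+1})$, again by Bernstein's inequality. Their total absolute weight is at most $Cw^3\delta^2$.

Since $\beta-1\ge\max(2,\alpha)$, the functions $\lambda_x(u)$ and $\lambda_x'(u)$ have bounded $\alpha$-norm in $x$. By (A4), so do $\partial_u\pi$ and $\partial_u^2\pi$. Thus $\pi(u|x)-1-u\,\partial_u\pi(0|x)$ has $\alpha$-norm $O(w^2)$. It follows that $\hat\pi(u|x)=\pi(u|x)+ub(x)+O(w^2\delta)$, for a function $b$ with $|b|\le C\delta$. As $\pi=1+O(w)$,
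$$\frac{\pi(u|x)}{\hat\pi(u|x)}=1-ub(x)+O(w^2\delta).\tag{A.2}$$

Suppose that a function $k$ on $[0,w]$ satisfies $|k|\le Cw^{-1-j}$ for some $j\le2$, and that $|\int k\psi|\le C\max_{i\le2}\sup|\psi^{(i)}|$ for all twice continuously differentiable $\psi$. The conditional mean of $\xi_i[k]$ is $\int k\lambda_x\pi/\hat\pi$. Using (A.2), and taking $\psi(u)=u\lambda_x(u)$, we get
$$E(\xi_i[k]\,|X_i=x)=\int k\lambda_x\,du+O(\delta),\qquad E(\xi_i[k]^2|X_i=x)\le Cw^{-1-2j}.\tag{A.3}$$
The functions $k_{jl}(\cdot,r)$ with $j+l\le2$ have both properties, because
$$\int k(u;s,r)\psi(u)\,du=r\int\psi(s+\nu rv)\varphi(v)\,dv .$$

For $j+l\le1$, the function $V_{jl}(\cdot,r)$ has bounded $\alpha$-norm. Apply (A.1), conditionally on $\mathcal S_1$, with $v_0\le Cw^{-3}$ and $b_0\le Cw^{-2}$. Together with (A.3), this gives $\hat V_{jl}=V_{jl}+O(\delta)$. The bound is uniform in $r$, since the responses are Lipschitz in $r$ with constant $Cw^{-2}\le Cn$.

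As $V_{01}\ge c$, we obtain $\hat r=r_w+O(\delta)$. The remaining claims follow by inserting these bounds and (A.3) into the formulas of Proposition A.1. ∎

In the next two propositions the subscript $*$ stands for $0$ or for a small $w$, with $R_0=R$. The function $\Psi_*$ is $\Psi$ computed from $R_*$. Put $\Gamma=R_*'([\eta/2,1-\eta/2])$. For a measurable $\hat\kappa$ with values in $[c,C]$, define
$$D=\kappa_*^2\Big(\frac1{\kappa_*}-\frac1{\hat\kappa}\Big),\qquad \mathcal E=\sup_{g,g'\in\Gamma}\Big|\int_g^{g'}D\Big|,\qquad \mathcal E_1=\int_\Gamma|D| .$$
Note that $\mathcal E\le\mathcal E_1\le C$. The solution of the differential equation is stable with respect to the weak distance $\mathcal E$, and this is why the shape is learned at the rate $N^{-1/2}$.

**Proposition A.3** *(i) On $\Gamma\times\Gamma$, we have $|\rho_{\hat\kappa}-\rho_{\kappa_*}|+|\tau_{\hat\kappa}-\tau_{\kappa_*}|\le C\mathcal E$.*

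*(ii) Let $(x,y)\in\Omega$, and let $e_0=|r-r_*(x)|+|\gamma-\gamma_*(x)|$ be small. Then*
$$\frac{\Phi(y-a(x);r,\gamma,\hat\kappa)}{\sigma(x)R_*(t_{xy})}-1=\int_{T(x)}^{t_{xy}}\Psi_*(t_{xy},v)\,D(R_*'(v))\,dv+O(e_0+\mathcal E\mathcal E_1),$$
*and the integral is $O(\mathcal E)$.*

**Proof.** Let $d\mu=(1/\hat\kappa-1/\kappa_*)\,dz=-D\,dz/\kappa_*^2$. Since $\kappa_*$ is Lipschitz, integration by parts shows that the $\mu$-integral of a bounded Lipschitz function over a subinterval of $\Gamma$ is $O(\mathcal E)$.

Fix $\gamma\in\Gamma$ and omit it from the notation. Write $\hat\rho,\hat\tau$ for the functions computed from $\hat\kappa$, and $\rho,\tau$ for those computed from $\kappa_*$. Then
$$\hat\rho(g)-\rho(g)=\rho(g)\int_\gamma^gz\,d\mu(z)+O(\mathcal E^2).$$
By this expansion and Fubini's theorem,
$$\begin{aligned}\hat\tau(g)-\tau(g)&=\int_\gamma^g\frac{\hat\rho-\rho}{\kappa_*}\,dz+\int_\gamma^g\rho\,d\mu+\int_\gamma^g(\hat\rho-\rho)\,d\mu\\&=\int_\gamma^g\big[z\{\tau(g)-\tau(z)\}+\rho(z)\big]\,d\mu(z)+O(\mathcal E\mathcal E_1).\end{aligned}$$
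This proves (i).

The functions $\rho_{\hat\kappa}$ and $\tau_{\hat\kappa}$ are Lipschitz on bounded sets, and $\partial_g\tau_{\hat\kappa}\ge c$. Hence $\Phi$ is locally Lipschitz in $(r,\gamma)$, and it suffices to prove (ii) for $e_0=0$.

Take $g=R_*'(t_{xy})$. By (2.3), $y-a(x)=r\tau(g)$ and $\sigma(x)R_*(t_{xy})=r\rho(g)$. The function $\Phi(\cdot\,;r,\gamma,\hat\kappa)$ has a locally Lipschitz derivative. At $r\hat\tau(g)$ its value is $r\hat\rho(g)$ and its slope is $g$. Therefore
$$\begin{aligned}\frac{\Phi(y-a(x);r,\gamma,\hat\kappa)}r-\rho(g)&=\hat\rho(g)-\rho(g)-g\{\hat\tau(g)-\tau(g)\}+O(\mathcal E^2)\\&=\int_\gamma^g\big[z\rho(g)-g\rho(z)-gz\{\tau(g)-\tau(z)\}\big]d\mu(z)+O(\mathcal E\mathcal E_1).\end{aligned}$$
The last integral is $O(\mathcal E)$. Dividing by $\rho(g)$, substituting $z=R_*'(v)$ and using (2.3) gives (ii). ∎

**Proposition A.4** *Condition on $\mathcal S_1$ and $\mathcal S_2$. Let $\hat\kappa$ be formed as in Step 3 from at least $n/5$ responses $Q_i$. Suppose that $\ell\ge n^{-1/2}$, that $\ell$ and $1/N$ are small, and that*
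$$\sup|\hat\gamma-\gamma_*|\le\ell/4,\qquad |E(Q_i|X_i)-\kappa_*(\gamma_*(X_i))|\le C\ell,\qquad E(Q_i^2|X_i)\le Cw^{-5}.$$
*Let $\zeta$ be the step function obtained by applying the same two averages, without truncation, to $Q_i-E(Q_i|X_i)$. With probability at least $1-C/n$, the conditional expectations given the covariates satisfy*
$$E\sup_{g,g'\in\Gamma}\Big|\int_g^{g'}(D-\zeta)\Big|\le C(\ell+N^{-2/3}),$$
$$E\mathcal E\le C(\ell+N^{-1/2}),\qquad E\mathcal E_1\le C(\ell+N^{-1/3}).$$

**Proof.** The block length $\ell'$ lies between $N^{-1/3}$ and $N^{-1/3}+\ell$. The blocks that meet $\Gamma$ are therefore contained in $R_*'([0,1])$, and we consider only these.

A bin contains $\hat\gamma(X)$ whenever its middle half contains $\gamma_*(X)$. By (A3), this has probability at least $c\ell$. By Chernoff's inequality, all bins contain at least $cn\ell$ subjects, with probability at least $1-C/n$. Given such covariates, the bin averages are independent, with variances at most $C/(N\ell)$. So the values of $\zeta$ on different blocks are independent and centered, with variances at most $C/(N\ell')\le CN^{-2/3}$.

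Let $\bar\kappa$ be the blockwise average of $\kappa_*$. Before truncation, $\hat\kappa$ equals $\bar\kappa+\zeta+O(\ell)$. Hence $|D|\le C(\ell'+|\zeta|)$, which gives the bound on $\mathcal E_1$.

The values of $\kappa_*$ stay at a fixed distance from the ends of $\mathcal R$. If $[z]$ denotes truncation to $\mathcal R$, it follows that
$$\kappa_*^2\Big(\frac1{\kappa_*}-\frac1{[z]}\Big)=z-\kappa_*+O((z-\kappa_*)^2)$$
for every real $z$. Therefore
$$D-\zeta=\bar\kappa-\kappa_*+O(\ell+\ell'^2+\zeta^2).$$
The function $\bar\kappa-\kappa_*$ is $O(\ell')$ and integrates to zero over each block. Its integral over any interval is thus $O(\ell'^2)$, and the first bound follows.

Finally, the primitive of $\zeta$ interpolates partial sums of independent centered variables with total variance at most $C/N$. By Doob's inequality, its expected maximal absolute value is at most $CN^{-1/2}$. This gives the bound on $\mathcal E$. ∎

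The last proposition supplies the least favorable models. They change the differential equation by an amount of order $\theta$, but the observed hazards only by $O(\theta w^2)$. Extend $\kappa_0$ from $R'(\mathcal T)$ to the line, keeping it bounded away from zero and with finite $(\beta-2)$-norm. For a smooth $\chi$ with compact support, put
$$\kappa^\theta=\kappa_0+\theta\chi,\qquad r^\theta=r_0+\frac{\theta w^2\chi(\gamma_0)}{12r_0},\qquad \gamma^\theta=\gamma_0-\frac{\theta w\chi(\gamma_0)}{2r_0},$$
and define $\lambda_x^\theta(u)=1/\Phi(u;r^\theta(x),\gamma^\theta(x),\kappa^\theta)$.

**Proposition A.5** *Let $w\le\min(1,\min\sigma)$, and let $\theta\ge0$ be small in terms of $\chi$. The hazards $\lambda_x^\theta$ have the form (1.1), and satisfy (A1) and (A2) with a constant independent of $\theta$ and $w$. Their functions $T_\theta$ and $\sigma_\theta$ are within $O(\theta)$ of $T$ and $\sigma$. Uniformly in $x$ and $0\le u\le w$,*
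$$\frac{\lambda_x^\theta(u)}{\lambda_x(u)}-1=-\frac{\theta w^2\chi(\gamma_0(x))}{12\,r_0(x)^2}\,P_2\Big(\frac uw\Big)+O(\theta w^3).\tag{A.4}$$

**Proof.** Let $R^\theta=\Phi(\cdot\,;R(0),R'(0),\kappa^\theta)$. It is positive and satisfies $(R^\theta)''=\kappa^\theta((R^\theta)')/R^\theta$. Repeated use of this equation shows that, on bounded intervals, $R^\theta$ has bounded $\beta$-norm and a second derivative bounded away from zero. Define
$$T_\theta=R(0)\,\tau_{\kappa^\theta}(R'(0),\gamma^\theta),\qquad \sigma_\theta=\frac{r^\theta}{R(0)\,\rho_{\kappa^\theta}(R'(0),\gamma^\theta)},\qquad m_\theta=a-\sigma_\theta T_\theta .$$
Then $(R^\theta)'(T_\theta)=\gamma^\theta$ and $\sigma_\theta R^\theta(T_\theta)=r^\theta$. By (2.3) for $R^\theta$, the triple $(m_\theta,\sigma_\theta,1/R^\theta)$ generates the hazards $\lambda_x^\theta$.

The functions $r^\theta$ and $\gamma^\theta$ have bounded $\alpha$-norm, while $\rho_{\kappa^\theta}$ and $\tau_{\kappa^\theta}$ have smoothness $\beta-1\ge\max(2,\alpha)$. This gives (A1). The formulas also show that $T_\theta-T$ and $\sigma_\theta-\sigma$ are $O(\theta)$.

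Fix $x$, and put $\Phi_\theta=1/\lambda_x^\theta$ and $z=\Phi_\theta-\Phi_0$. On $[0,w]$ we have $\Phi_0=1/\lambda_x$. Since $\kappa_0$ is Lipschitz,
$$z''=\theta\chi(\Phi_\theta')/\Phi_\theta+O(|z|+|z'|).$$
Gronwall's inequality gives $|z|+|z'|\le C\theta w$ on $[0,w]$. Hence $z''=\theta\chi(\gamma_0)/r_0+O(\theta w)$ there. Integrating twice from the prescribed initial values,
$$z(u)=\frac{\theta\chi(\gamma_0)}{r_0}\Big(\frac{u^2}2-\frac{wu}2+\frac{w^2}{12}\Big)+O(\theta w^3).$$
The expression in parentheses is $w^2P_2(u/w)/12$. The left side of (A.4) equals $-z/\Phi_\theta$, and $\Phi_\theta=r_0+O(w)$. This proves (A.4). ∎

## References

Calabi, E., Olver, P.J., Shakiban, C., Tannenbaum, A. and Haker, S. (1998). Differential and numerically invariant signature curves applied to object recognition. *Int. J. Comput. Vision*, **26**, 107–135.

Chen, S. (2010). Non-parametric identification and estimation of truncated regression models. *Rev. Econom. Stud.*, **77**, 127–153.

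Chen, S., Dahl, G.B. and Khan, S. (2005). Nonparametric identification and estimation of a censored location-scale regression model. *J. Amer. Statist. Assoc.*, **100**, 212–221.

Chen, S., Lu, X., Zhou, X. and Zhou, Y. (2018). Nonparametric identification and estimation of truncated regression models with heteroskedasticity. *Econometric Theory*, **34**, 543–573.

Dawson, M. and Müller, H.-G. (2018). Dynamic modeling of conditional quantile trajectories, with application to longitudinal snippet data. *J. Amer. Statist. Assoc.*, **113**, 1612–1624.

Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. *Econometrica*, **70**, 765–779.

Linton, O., Mammen, E., Nielsen, J.P. and Van Keilegom, I. (2011). Nonparametric regression with filtered data. *Bernoulli*, **17**, 60–87.

Prokhorov, Yu.V. (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.*, **1**, 157–214.

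Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Van Keilegom, I. and Akritas, M.G. (1999). Transfer of tail information in censored regression models. *Ann. Statist.*, **27**, 1745–1784.

Van Keilegom, I. and Veraverbeke, N. (2000). Density and hazard estimation in censored regression models. Discussion Paper 0036, Institut de Statistique, Université catholique de Louvain.
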